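\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Eb}{\overline{E}_{\leq\rho\Lambda}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}

\title{\textbf{Ritz subspaces for affine parametric EVPs without spectral gaps: uniform upper and lower error bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a single Ritz subspace can approximate all eigenvalues in $(0,\Lambda)$ of a symmetric positive definite pencil $(A_0+\sum_j\sigma_jA_j,M)$ with finitely or countably many parameters $\sigma_j\in[-1,1]$. Let $\kappa_j$ bound $A_j$ relative to $A_0$, and let $m$ be the number of eigenvalues of $(A_0,M)$ in $(0,\rho\Lambda]$.

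Assuming $\|\kappa\|_1+1/\rho<1$, we construct for each $s$ a subspace of dimension $O(ms)$ whose relative eigenvalue error is $O(\tau_s^2/s)$ at every parameter value. Here $\tau_s$ is the sum of all but the $s$ largest multinomial weights of a fixed multiple of $\kappa$. No spectral gap is required, and the constants do not depend on $m$, $\Lambda$, the matrix size or the number of parameters. We prove a lower bound of the same form for every such $\kappa$. This determines the optimal worst-case error up to constant factors in the error, in the dimension and in $\kappa$. For $\kappa\in\ell^p$, $0<p\le1$, the error is $O(s^{1-2/p})$, and the exponent cannot be improved. This rate persists if smallness of $\kappa$ is replaced by spectral equivalence to an average matrix, with lower constant larger than $1/\rho$. The results improve an error estimate of Bisch and Hannukainen.

\medskip
\noindent\textbf{\textit{Keywords}}: \textit{Ritz method, parametric eigenvalue problem, reduced basis, Kolmogorov width}
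\end{abstract}

\section{Introduction}

Fix $\Lambda>0$, a symmetric positive definite (s.p.d.) matrix $M\in\R^{n\times n}$, a number of parameters $d\in\mathbb N\cup\{\infty\}$ and a set $S\subset[-1,1]^d$. Suppose that $A(\sigma)=A_0+\sum_{j=1}^d\sigma_jA_j$ has symmetric coefficients with summable norms and is positive definite on $S$. We consider the generalized eigenvalue problem (GEVP)
\begin{equation}\label{eq:evp}
A(\sigma)x(\sigma)=\lambda(\sigma)Mx(\sigma),\qquad \lambda(\sigma)\in(0,\Lambda),\quad\sigma\in S.
\end{equation}
Let $N(\sigma)$ be the number of eigenvalues $\lambda_k(\sigma)$ in $(0,\Lambda)$. A Ritz method restricts \eqref{eq:evp} to a subspace $V$ that does not depend on $\sigma$. Its eigenvalues $\mu_k(\sigma)$ have the error
\begin{equation}\label{eq:err}
\err(\sigma,V)=\max_{k\le N(\sigma)}\frac{\mu_k(\sigma)-\lambda_k(\sigma)}{\lambda_k(\sigma)} .
\end{equation}
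We ask how small \eqref{eq:err} can be made for a given $\dim V$. The question arises for elliptic operators with uncertain coefficients, where $n$ and $d$ are large and \eqref{eq:evp} has to be solved for many $\sigma$.

Most convergence rates for \eqref{eq:evp} rest on a spectral gap. Andreev and Schwab \cite{AS} treat simple eigenvalues, and Grubi\v{s}i\'c, Hakula and Laaksonen \cite{GHL} treat clusters that stay isolated on $S$. Isolation is also assumed in the local analysis of Stamm and Zeng \cite{SZ} and in the width bounds of Srivastava \cite{Sr}.

Bisch and Hannukainen \cite{BH} removed the gap assumption. Their subspace is spanned by the $m$ eigenvectors of an average matrix with eigenvalues up to $\rho\Lambda$ and by samples of a correction operator $Z(\sigma,t)$. The samples are taken at Chebyshev points of order $q$ in the spectral variable $t$, and on a sparse grid in $\sigma$ with index set $\{\nu:\eta^\nu\ge\varepsilon\}$. Their main result \cite[Theorem 5.1]{BH} has the form
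\begin{equation}\label{eq:BH}
\int_S\err(\sigma,V)\,d\sigma\le C\Lambda\big((4(\rho-1))^{-2q}+\varepsilon^{2(1-\chi)}\big).
\end{equation}
It requires $\rho>2$, $\eta_j\le(1+j)^{-\theta}$ and $2(1+\log4)/\theta<\chi<1$. It also assumes that $V$ already approximates the eigenspaces with relative error below $1/2$. For $d=\infty$ and $\eta_j=(1+j)^{-\theta}$, the index set has $s\gtrsim\varepsilon^{-1/\theta}$ elements. Thus the order in $s$ given by \eqref{eq:BH} is below $2\theta-4(1+\log 4)\approx2\theta-9.5$.

One can also apply to $Z$ the general theorems on Kolmogorov widths under holomorphic maps, due to Cohen and DeVore \cite{CD} and sharpened by Li and Zhang \cite{LZ}. If $\|A_j\|\lesssim j^{-\theta}$, the set $A(S)$ has widths $O(s^{1-\theta})$. Then \cite[Theorem 1.1]{LZ} leads to eigenvalue orders below $2\theta-2$ for fixed $m$.

In this work, we find the optimal order and treat all decay profiles at once. Suppose that $\|A_0^{-1/2}A_jA_0^{-1/2}\|\le\kappa_j$ and $\|\kappa\|_1+1/\rho<\omega\|\kappa\|_1<1$. Let $\tau_s(\kappa)$ be the sum of all but the $s$ largest of the numbers $\kappa^\nu|\nu|!/\nu!$. Theorem \ref{thm:upper} gives a subspace with
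\[
\dim V\le Cms,\qquad \sup_{\sigma}\err(\sigma,V)\le C\,\frac{\tau_s(\omega\kappa)^2}{s},
\]
where $C$ depends only on $\|\kappa\|_1$, $\rho$ and $\omega$. Theorem \ref{thm:lower} gives, for all such $\kappa$ and all $m,s$, a problem for which
\[
\dim V\le ms\quad\Longrightarrow\quad\sup_{\sigma}\err(\sigma,V)\ge c\,\frac{\tau_{2s}(\kappa/12)^2}{s}.
\]
Theorem \ref{thm:general} extends the upper bound to the spectral equivalence setting of \cite{BH}, with any summable $\kappa$.

Compared with \eqref{eq:BH}, the estimate is uniform in $\sigma$, has no factor $\Lambda$ and needs no a priori condition on $V$. For $\kappa_j\asymp j^{-\theta}$ with any $\theta>1$, it gives every order below $2\theta-1$. No order above $2\theta-1$ is possible, even for the mean error. For finite $d$, the error decays like $\exp(-cs^{1/d})$, whereas interpolation in the $d+1$ variables $(\sigma,t)$ gives the exponent $1/(d+1)$. Our subspace is a low-rank compression of the span of all samples of $Z$ and the $m$ average eigenvectors. We do not claim these bounds for the collocation space of \cite{BH} itself.

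We take from \cite{BH} the idea of treating the eigenvalue as an additional parameter of an analytic correction. The multinomial bounds for Taylor coefficients are as in \cite{CDS}, and the localization in Theorem \ref{thm:general} follows \cite{CD}. The gain of $1/s$ comes from factoring through a Hilbert--Schmidt operator, a classical device in the theory of $s$-numbers \cite{Pi}. The main new step removes the cost of the spectral variable. The eigenvalue equation imposes a block triangular system on the expansion coefficients of an eigenvector, and its determinant shows that few directions are left undetermined.

Sections \ref{sec:back} and \ref{sec:avg} collect preliminaries and state the assumptions. Section \ref{sec:corr} constructs the subspace, and Section \ref{sec:err} proves the upper and lower bounds. Section \ref{sec:rates} derives explicit rates.

\section{Background}\label{sec:back}

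Eigenvalues and Ritz values are listed in non-decreasing order with multiplicity. We put $\mu_k=\infty$ for $k>\dim V$, and $\err(\sigma,V)=0$ if $N(\sigma)=0$. The span of the eigenvectors with eigenvalues in $(0,\Lambda)$ is $E_{<\Lambda}(\sigma)$. Norms and distances without a subscript are Euclidean or spectral, and $\|x\|_B^2=x^TBx$. The symbol $\preceq$ denotes the order of quadratic forms.

\subsection{Ritz eigenvalue error}

The following estimate is due to Knyazev, see \cite{KO}. We include its short proof.

\begin{Lemma}\label{lem:ritz}
Let $\sigma\in S$ and suppose that
\begin{equation}\label{eq:angle}
\dist_{A(\sigma)}(x,V)\le\epsilon\|x\|_{A(\sigma)}\qquad\text{for all }x\in E_{<\Lambda}(\sigma).
\end{equation}
Then $1-\lambda_k(\sigma)/\mu_k(\sigma)\le\epsilon^2$ for all $k\le N(\sigma)$.
\end{Lemma}

\begin{proof}
We work in the $A(\sigma)$-inner product. Let $E$ be the span of the first $k$ eigenvectors, and let $P_E,P_V$ be the orthogonal projections onto $E,V$. The operator $Q=A(\sigma)^{-1}M$ is self-adjoint and $Q\succeq\lambda_k^{-1}P_E$. Hence $P_VQP_V\succeq\lambda_k^{-1}P_VP_EP_V$, and the $k$th largest eigenvalue of the left-hand side is $1/\mu_k$. The operators $P_VP_EP_V$ and $P_EP_VP_E$ have the same eigenvalues. On $E$, the quadratic form of the latter is at least $(1-\epsilon^2)\|x\|^2_{A(\sigma)}$. Thus $1/\mu_k\ge(1-\epsilon^2)/\lambda_k$.
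\end{proof}

\subsection{Multinomial weights}

Multi-indices have non-negative integer entries and finite support. They are compared componentwise, and $|\nu|=\sum_j\nu_j$. For a summable positive sequence $b$, put
\[
w_\nu(b)=\frac{|\nu|!}{\nu!}\,b^\nu .
\]
The multinomial theorem states that
\begin{equation}\label{eq:W1}
\sum_{|\nu|=k}w_\nu(b)z^\nu=\Big(\sum_jb_jz_j\Big)^k\qquad(|z_j|\le1).
\end{equation}
Multiplying two such identities and comparing coefficients gives
\begin{equation}\label{eq:W2}
\sum_{\xi\le\nu,\ |\xi|=k}w_\xi(b)\,w_{\nu-\xi}(b)=w_\nu(b)\qquad(0\le k\le|\nu|).
\end{equation}
From $(\nu+\xi)!\ge\nu!\,\xi!$ and $\binom{|\nu|+|\xi|}{|\nu|}\le2^{|\nu|+|\xi|}$ we also get
\begin{equation}\label{eq:W3}
w_{\nu+\xi}(b/2)\le w_\nu(b)\,w_\xi(b).
\end{equation}
If $\|b\|_1<1$, then $\sum_\nu w_\nu(b)=(1-\|b\|_1)^{-1}$, and we define
\[
\tau_s(b)=\min_{|\mathcal I|=s}\ \sum_{\nu\notin \mathcal I}w_\nu(b).
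\]

\section{Average matrix and assumptions}\label{sec:avg}

Let $\kappa=(\kappa_j)_{j=1}^d$ be positive with $K:=\|\kappa\|_1<\infty$, and let $\rho>0$.

\begin{Def}
Problem \eqref{eq:evp} satisfies condition (A) if there are an s.p.d. \emph{average matrix} $\overline A$ and $\alpha,\beta>0$ such that
\[
\alpha\overline A\preceq A(\sigma)\preceq\beta\overline A\quad(\sigma\in S),\qquad
\|\overline A^{-1/2}A_j\overline A^{-1/2}\|\le\kappa_j\quad(j\ge1),\qquad\alpha\rho>1.
\]
It satisfies condition (B) if $S=[-1,1]^d$, $A_0$ is s.p.d., and
\[
\|A_0^{-1/2}A_jA_0^{-1/2}\|\le\kappa_j\quad(j\ge1),\qquad K+1/\rho<1.
\]
\end{Def}

Condition (B) is the case $\overline A=A_0$, $\alpha=1-K$, $\beta=1+K$ of (A). It corresponds to \cite{GHL} and \cite[Example 4.1]{BH}. For finite $d$, suitable $\kappa_j$ always exist, and (A) is the spectral equivalence assumption of \cite{BH}.

We write $\overline\lambda_k$ for the eigenvalues of $(\overline A,M)$. The span of the eigenvectors with $\overline\lambda_k\le\rho\Lambda$ is $\Eb$, and $m=\dim\Eb$.

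\begin{example}
Discretize the Dirichlet eigenvalue problem for $-\operatorname{div}((a_0+\sum_j\sigma_ja_j)\nabla u)$ on a bounded domain by conforming finite elements. With $\overline A=A_0$, one can take $\kappa_j=\|a_j/a_0\|_{L^\infty}$. By the min-max principle, $m$ is at most the number of eigenvalues of $-\operatorname{div}(a_0\nabla u)$ in $(0,\rho\Lambda]$. Our upper bounds are therefore independent of the mesh.
\end{example}

\begin{Lemma}\label{lem:avg}
Assume (A). Then $N(\sigma)\le m$ on $S$. If $V\supset\Eb$ satisfies \eqref{eq:angle}, then $\err(\sigma,V)\le(\beta/\alpha)\epsilon^2$.
\end{Lemma}

\begin{proof}
The min-max principle gives $\lambda_k(\sigma)\ge\alpha\overline\lambda_k$, which exceeds $\Lambda$ for $k>m$. For $k\le m$ it gives $\mu_k(\sigma)\le\beta\overline\lambda_k$, since $V\supset\Eb$. Hence $\mu_k/\lambda_k\le\beta/\alpha$. Write $(\mu_k-\lambda_k)/\lambda_k=(\mu_k/\lambda_k)(1-\lambda_k/\mu_k)$ and apply Lemma \ref{lem:ritz}.
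\end{proof}

\section{Correction operator and construction of the Ritz subspace}\label{sec:corr}

In this section we assume (B) and $m\ge1$, and we fix $\omega$ with
\begin{equation}\label{eq:omega}
K+1/\rho<\omega K<1.
\end{equation}
Define $a>1$ and the sequence $b=(b_0,b_1,\ldots)$ by
\begin{equation}\label{eq:a}
a(K+a/\rho)=\omega K,\qquad b_0=a/\rho,\qquad b_j=\kappa_j\quad(j\ge1).
\end{equation}
Then $a\|b\|_1=\omega K<1$. The index $0$ belongs to the spectral variable. The letters $\gamma,\delta,\zeta$ denote multi-indices that include this index, and $w_\gamma$ stands for $w_\gamma(b)$. The letters $\nu,\xi$ denote multi-indices without it.

Replacing $A_j$ by $A_0^{-1/2}A_jA_0^{-1/2}$, $M$ by $\Lambda A_0^{-1/2}MA_0^{-1/2}$ and $V$ by $A_0^{1/2}V$ changes neither \eqref{eq:err} nor \eqref{eq:angle}. So we assume here that $A_0=I$ and $\Lambda=1$.

\subsection{Correction formula}

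Let the columns of $W\in\R^{n\times m}$ be orthonormal eigenvectors spanning $\Eb$, and let $D=\operatorname{diag}(\overline\lambda_1,\ldots,\overline\lambda_m)$. Then
\[
M=WD^{-1}W^T+M_0,\qquad M_0W=0,\qquad0\preceq M_0\preceq\rho^{-1}I,\qquad 0\prec D\preceq\rho I.
\]
For $z=(z_0,\sigma)\in[-1,1]\times S$, put $t=az_0-(a-1)$ and
\[
U(z)=(A(\sigma)-tM_0)^{-1}W,\qquad F(z)=\frac{D-tW^TU(z)}{\rho+a-1}.
\]
The point $z=0$ corresponds to a negative $t$. This keeps $F(0)$ well conditioned even if $\overline\lambda_1$ is very small.

\begin{Lemma}\label{lem:series}
The functions $U$ and $F$ are well defined. They have expansions $U(z)=\sum_\gamma U_\gamma z^\gamma$ and $F(z)=\sum_\gamma F_\gamma z^\gamma$ with
\[
\|U_\gamma\|\le w_\gamma,\qquad\|F_\gamma\|\le w_\gamma,\qquad\det F_0\ge\vartheta^m,\quad\text{where }\vartheta=\frac{a-1}{\rho+a-1}.
\]
\end{Lemma}

\begin{proof}
We have $A(\sigma)-tM_0=H+\sum_{j\ge0}z_jB_j$, where $H=I+(a-1)M_0$, $B_0=-aM_0$ and $B_j=A_j$ for $j\ge1$. Here $\|H^{-1}B_j\|\le b_j$ and $H^{-1}W=W$. Since $\|b\|_1<1$, the Neumann series gives
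\[
U(z)=\sum_{k\ge0}\Big(-\sum_{j\ge0}z_jH^{-1}B_j\Big)^kW.
\]
The coefficient of $z^\gamma$ is a sum of $|\gamma|!/\gamma!$ products, each of norm at most $b^\gamma$. Hence $\|U_\gamma\|\le w_\gamma$.

As $U_0=W$, the matrix $F_0=(D+(a-1)I)/(\rho+a-1)$ has its eigenvalues in $[\vartheta,1]$. For $\gamma\ne0$,
\[
(\rho+a-1)F_\gamma=(a-1)W^TU_\gamma-aW^TU_{\gamma-e_0},
\]
where the last term is absent if $\gamma_0=0$. By \eqref{eq:W2}, $b_0w_{\gamma-e_0}\le w_\gamma$, that is, $aw_{\gamma-e_0}\le\rho w_\gamma$. Thus $\|F_\gamma\|\le w_\gamma$.
\end{proof}

The next lemma represents every vector of the spectral subspace, and not just individual eigenvectors. This keeps the error bound free of factors depending on $m$.

\begin{Lemma}\label{lem:rep}
Let $\sigma\in S$ and $x\in E_{<\Lambda}(\sigma)$. There are $\ell_\gamma\in\R^m$ with $\|\ell_\gamma\|\le\sqrt2\|x\|_{A(\sigma)}$ such that
\begin{equation}\label{eq:rep}
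x=\sum_\gamma U_\gamma\ell_\gamma,\qquad\qquad\sum_\delta F_\delta\ell_{\gamma+\delta}=0\quad\text{for every }\gamma.
\end{equation}
\end{Lemma}

\begin{proof}
Write $x=\sum_kx_k$ with $A(\sigma)$-orthogonal eigenvectors $x_k$, whose eigenvalues are $t_k\in(0,1)$. Put $y_k=(t_k+a-1)/a\in(0,1)$, $z^{(k)}=(y_k,\sigma)$ and
\[
c_k=W^TA(\sigma)x_k=t_kD^{-1}W^Tx_k .
\]
Then $(A(\sigma)-t_kM_0)x_k=Wc_k$, so $x_k=U(z^{(k)})c_k$. Inserting this into $Dc_k=t_kW^Tx_k$ gives $F(z^{(k)})c_k=0$. Therefore $\ell_\gamma=\sum_k(z^{(k)})^\gamma c_k$ satisfies \eqref{eq:rep}. For $\gamma=(i,\nu)$,
\[
\ell_\gamma=\sigma^\nu\,W^TA(\sigma)\sum_ky_k^ix_k .
\]
By orthogonality, the last sum has $A(\sigma)$-norm at most $\|x\|_{A(\sigma)}$. The bound follows from $\|A(\sigma)^{1/2}\|\le\sqrt2$.
\end{proof}

\begin{remark}
The matrix $F$ is of Weinstein--Aronszajn type \cite[Section IV.6]{Ka}, and $U$ is a reparametrization of the correction in \cite{BH}. Indeed, if $y=U(z)c$, then $(A(\sigma)-tM)y\in\Eb$. For $t\in(0,\Lambda)$, the component of $y$ orthogonal to $\Eb$ is therefore $-Z(\sigma,t)WW^Ty$. By analyticity, the columns of all $U_\gamma$ lie in the span of $\Eb$ and the samples $Z(\sigma,t)W$. The second equation in \eqref{eq:rep} is not used in \cite{BH}.
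\end{remark}

\subsection{A weighted sequence space}

Let $\Gamma$ be a finite set of multi-indices, which need not be downward closed. Define
\[
T_\Gamma=\sum_{\gamma\notin\Gamma}a^{|\gamma|}w_\gamma,\qquad\psi_\gamma=\sum_{\delta:\ \gamma+\delta\notin\Gamma}a^{|\delta|}w_\delta .
\]
These numbers are positive and finite, and $\psi_\gamma\ge1$ for $\gamma\notin\Gamma$. Let $\cH$ be the Hilbert space of $\R^m$-valued sequences with the norm
\[
\|\ell\|_\cH^2=\sum_\gamma\frac{w_\gamma}{\psi_\gamma}\|\ell_\gamma\|^2.
\]
The two equations in \eqref{eq:rep} involve the operators
\[
\cU\ell=\sum_\gamma U_\gamma\ell_\gamma,\qquad(\cF\ell)_\gamma=\sum_\delta F_\delta\ell_{\gamma+\delta}.
\]
The weights $\psi_\gamma$ are chosen to make $\cU$ small while $\cF$ stays bounded.

\begin{Lemma}\label{lem:H}
The Hilbert--Schmidt norm of $\cU:\cH\to\R^n$ and the operator norm of $\cF:\cH\to\cH$ satisfy
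\[
\|\cU\|_{HS}^2\le\frac{a}{a-1}\,mT_\Gamma,\qquad\|\cF\|\le L:=(1-a^{-1/2})^{-1}.
\]
\end{Lemma}

\begin{proof}
The Frobenius norm of $U_\gamma$ is at most $\sqrt m\,w_\gamma$, so $\|\cU\|_{HS}^2\le m\sum_\gamma w_\gamma\psi_\gamma$. Put $\zeta=\gamma+\delta$ and group the terms by $k=|\delta|$. By \eqref{eq:W2},
\[
\sum_\gamma w_\gamma\psi_\gamma=\sum_{\zeta\notin\Gamma}\sum_{k=0}^{|\zeta|}a^kw_\zeta\le\frac a{a-1}T_\Gamma .
\]

For $\cF$ we use Schur's test. Again by \eqref{eq:W2},
\[
\sum_{|\delta|=k}w_\delta\psi_{\gamma+\delta}=\sum_{|\zeta|\ge k,\ \gamma+\zeta\notin\Gamma}a^{|\zeta|-k}w_\zeta\le a^{-k}\psi_\gamma .
\]
Let $\cF^{(k)}$ be the part of $\cF$ with $|\delta|=k$. The Cauchy--Schwarz inequality gives
\[
\|(\cF^{(k)}\ell)_\gamma\|^2\le\Big(\sum_{|\delta|=k}w_\delta\|\ell_{\gamma+\delta}\|\Big)^2\le a^{-k}\psi_\gamma\sum_{|\delta|=k}\frac{w_\delta}{\psi_{\gamma+\delta}}\|\ell_{\gamma+\delta}\|^2 .
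\]
Multiply by $w_\gamma/\psi_\gamma$, sum over $\gamma$ and use \eqref{eq:W2} once more. This yields $\|\cF^{(k)}\ell\|_\cH^2\le a^{-k}\|\ell\|_\cH^2$. Hence $\|\cF\|\le\sum_{k\ge0}a^{-k/2}=L$.
\end{proof}

\subsection{Elimination of the spectral variable}

Truncating the expansion of $x$ to $\Gamma$ would cost $m$ dimensions per index. We show that the relation $\cF\ell=0$ reduces the cost of $\gamma$ to $O(m/(1+|\gamma|))$.

\begin{Lemma}\label{lem:det}
There is a subspace $Y\subset\cH$ with
\begin{equation}\label{eq:dimY}
\dim Y\le\frac{16\log(L/\vartheta)}{\log a}\;m\sum_{\gamma\in\Gamma}\frac1{1+|\gamma|}
\end{equation}
such that every bounded sequence $\ell$ with $\cF\ell=0$ satisfies
\[
\dist_\cH(\ell,Y)\le C_aT_\Gamma^{1/2}\sup_\gamma\|\ell_\gamma\|,\qquad C_a=1+La^{1/2}\sum_{i\ge0}a^{-2^i/4}.
\]
\end{Lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $\cH$ onto the sequences supported in $\Gamma$. For $i\ge0$, put $\Gamma_i=\{\gamma\in\Gamma:1+|\gamma|<2^{i+1}\}$, and let $\cH_i$ consist of the sequences supported in $\Gamma_i$.

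The entry $(\cF\ell)_\gamma$ equals $F_0\ell_\gamma$ plus terms involving entries of $\ell$ of strictly larger degree. Hence $\Pi\cF$ maps $\cH_i$ into itself. When the indices are ordered by degree, its restriction $\cF_i$ to $\cH_i$ is block triangular with diagonal blocks $F_0$. By Lemmas \ref{lem:series} and \ref{lem:H},
\[
\det\cF_i\ge\vartheta^{m|\Gamma_i|},\qquad\|\cF_i\|\le L .
\]
Let $Y_i$ be the span of the right singular vectors of $\cF_i$, in the inner product of $\cH$, whose singular values are below $\epsilon_i=a^{-2^i/4}$. The determinant is the product of the singular values and $L\ge1$. Thus $\vartheta^{m|\Gamma_i|}\le\epsilon_i^{\dim Y_i}L^{m|\Gamma_i|}$, that is,
\[
\dim Y_i\le\frac{4\log(L/\vartheta)}{\log a}\,2^{-i}m|\Gamma_i| .
\]
For fixed $\gamma\in\Gamma$, the sum of $2^{-i}$ over all $i$ with $\gamma\in\Gamma_i$ is at most $4/(1+|\gamma|)$. So $Y=\sum_iY_i$ satisfies \eqref{eq:dimY}.

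Now let $\sup_\gamma\|\ell_\gamma\|\le1$ and $\cF\ell=0$, and put $\ell'=\ell-\Pi\ell$. Since $\psi_\gamma\ge1$ outside $\Gamma$,
\begin{equation}\label{eq:tail}
\sum_{|\gamma|\ge k}\frac{w_\gamma}{\psi_\gamma}\|\ell'_\gamma\|^2\le a^{-k}T_\Gamma\qquad(k\ge0).
\end{equation}
In particular $\|\ell'\|_\cH\le T_\Gamma^{1/2}$ and $\ell\in\cH$. We have $\Pi\cF\Pi\ell=g$, where $g=-\Pi\cF\ell'$. Split $g$ into the finite sum $\sum_ig_i$, where $g_i\in\cH_i$ keeps the entries with $2^i\le1+|\gamma|<2^{i+1}$. These entries depend only on the entries of $\ell'$ of degree at least $2^i-1$. By \eqref{eq:tail},
\[
\|g_i\|_\cH\le La^{-(2^i-1)/2}T_\Gamma^{1/2}.
\]
The operator $\Pi\cF$ is invertible on the range of $\Pi$, which equals $\cH_i$ for large $i$. Hence $\Pi\ell=\sum_i\cF_i^{-1}g_i$. By the definition of $Y_i$,
\[
\dist_\cH(\cF_i^{-1}g_i,Y_i)\le\epsilon_i^{-1}\|g_i\|_\cH\le La^{1/2}a^{-2^i/4}T_\Gamma^{1/2}.
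\]
Summing over $i$ and adding $\|\ell'\|_\cH$ completes the proof.
\end{proof}

The factor $1/(1+|\gamma|)$ pays for exactly one variable. To see this, we distribute the weight $b_0$ of the spectral variable over the parameters.

\begin{Lemma}\label{lem:merge}
For every $s\ge1$ there is a finite set $\Gamma$ with
\[
\sum_{\gamma\in\Gamma}\frac1{1+|\gamma|}\le2s,\qquad T_\Gamma\le2\tau_s(\omega\kappa).
\]
\end{Lemma}

\begin{proof}
Let $\mathcal I$ index the $s$ largest weights $w_\nu(\omega\kappa)$. Put $p_\xi=w_\xi(\kappa/K)$, so that $\sum_{|\xi|=i}p_\xi=1$ for each $i$. Apply \eqref{eq:W1} to $ab$ with $z_0=\sum_j\kappa_j\sigma_j/K$ and $z_j=\sigma_j$. By \eqref{eq:a}, $\sum_{j\ge0}ab_jz_j=\sum_{j\ge1}\omega\kappa_j\sigma_j$. Comparing the coefficients of $\sigma^\nu$ gives
\begin{equation}\label{eq:merge}
w_\nu(\omega\kappa)=\sum_{\xi\le\nu}a^{|\nu|}w_{(|\xi|,\nu-\xi)}\,p_\xi .
\end{equation}
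For $\gamma=(i,\nu)$, define
\[
P(\gamma)=\sum_{|\xi|=i,\ \nu+\xi\in \mathcal I}p_\xi\in[0,1],\qquad\Gamma=\{\gamma:P(\gamma)\ge1/2\}.
\]
Only finitely many $P(\gamma)$ are non-zero, so $\Gamma$ is finite. Summing \eqref{eq:merge} over $\nu\notin \mathcal I$ gives
\[
\tau_s(\omega\kappa)=\sum_\gamma a^{|\gamma|}w_\gamma(1-P(\gamma))\ge\tfrac12T_\Gamma .
\]
Finally, $\sum_{\xi\le\nu}p_\xi\le1+|\nu|$, and therefore
\[
\sum_{\gamma\in\Gamma}\frac1{1+|\gamma|}\le2\sum_\gamma\frac{P(\gamma)}{1+|\gamma|}=2\sum_{\nu\in \mathcal I}\frac1{1+|\nu|}\sum_{\xi\le\nu}p_\xi\le2s.\qedhere
\]
\end{proof}

\subsection{Ritz subspace by low-rank approximation}

\begin{Def}\label{def:V}
For $s\ge1$, take $\Gamma$ from Lemma \ref{lem:merge} and $Y$ from Lemma \ref{lem:det}. Let $X$ be the span of the first $ms$ left singular vectors of $\cU:\cH\to\R^n$, or the range of $\cU$ if its rank is smaller. We set
\[
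V_s=\Eb+\cU Y+X .
\]
\end{Def}

\begin{remark}
The construction can be made finite. The coefficients follow from $HU_\gamma=-\sum_{j:\gamma_j>0}B_jU_{\gamma-e_j}$, so all linear systems have the same matrix. Each $\psi_\gamma$ equals $(1-\omega K)^{-1}$ minus a finite sum, and $Y$ involves finitely many $F_\delta$. If $U_\gamma$ is set to zero in $\cU$ outside a finite set $\Gamma'$, then Lemma \ref{lem:H} remains valid. The vector $\cU\ell$ changes by at most $\sum_{\gamma\notin\Gamma'}w_\gamma\|\ell_\gamma\|$. For a large enough $\Gamma'$, this affects only the constant in Theorem \ref{thm:upper}.
\end{remark}

\section{Error analysis}\label{sec:err}

We first bound the error of $V_s$. We then show that, in the worst case, no subspace does essentially better.

\subsection{Convergence rate}

\begin{Thm}\label{thm:upper}
Assume (B) and let $\omega$ satisfy \eqref{eq:omega}. There is a constant $C$, depending only on $K$, $\rho$ and $\omega$, with the following property. For every integer $s\ge1$, the space $V_s$ satisfies $\dim V_s\le Cms$ and
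\begin{equation}\label{eq:upper}
\sup_{\sigma\in S}\ \max_{k\le N(\sigma)}\frac{\mu_k(\sigma)-\lambda_k(\sigma)}{\lambda_k(\sigma)}\le C\,\frac{\tau_s(\omega\kappa)^2}{s}.
\end{equation}
Moreover, \eqref{eq:angle} holds for $V_s$ and all $\sigma\in S$ with $\epsilon=Cs^{-1/2}\tau_s(\omega\kappa)$.
\end{Thm}

\begin{proof}
If $m=0$, then $N(\sigma)=0$ by Lemma \ref{lem:avg}, and we take $V_s=\{0\}$. Otherwise we use the normalization of Section \ref{sec:corr}. The dimension bound follows from \eqref{eq:dimY} and Lemma \ref{lem:merge}.

Let $P_X$ be the Euclidean orthogonal projection onto $X$. The norm of $(I-P_X)\cU$ is the singular value of $\cU$ with index $ms+1$. By Lemma \ref{lem:H},
\[
\|(I-P_X)\cU\|^2\le\frac{\|\cU\|^2_{HS}}{ms}\le\frac{a}{a-1}\,\frac{T_\Gamma}{s}.
\]
Let $x\in E_{<\Lambda}(\sigma)$. By Lemmas \ref{lem:rep} and \ref{lem:det}, $x=\cU y+\cU e$ with $y\in Y$ and $\|e\|_\cH\le\sqrt2C_aT_\Gamma^{1/2}\|x\|_{A(\sigma)}$. Both $\cU y$ and $P_X\cU e$ lie in $V_s$, and $\|A(\sigma)\|\le2$. Hence
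\[
\dist_{A(\sigma)}(x,V_s)\le\sqrt2\,\|(I-P_X)\cU e\|\le2C_a\Big(\frac a{a-1}\Big)^{1/2}\frac{T_\Gamma}{\sqrt s}\,\|x\|_{A(\sigma)} .
\]
Since $T_\Gamma\le2\tau_s(\omega\kappa)$, this is the claimed form of \eqref{eq:angle}. Lemma \ref{lem:avg}, with $\beta/\alpha=(1+K)/(1-K)$, gives \eqref{eq:upper}.
\end{proof}

Next we remove the restriction on the size of $\kappa$.

\begin{Thm}\label{thm:general}
Assume (A). There are a constant $C$ and a positive sequence $\widehat\kappa$, both depending only on $\kappa$, $\alpha$ and $\rho$, such that $\|\widehat\kappa\|_1<1$, $\widehat\kappa_j\le C\kappa_j$, and the following holds. For every integer $s\ge1$ there is a subspace $V$ with
\[
\dim V\le Cms,\qquad\sup_{\sigma\in S}\err(\sigma,V)\le C\,\frac{\tau_s(\widehat\kappa)^2}{s}.
\]
\end{Thm}

\begin{proof}
Put $h_j=h$ for $j\le J$ and $h_j=2$ for $j>J$. Since $\kappa$ is summable and $\alpha\rho>1$, we can choose a finite $J\le d$ and $h\in(0,2]$ so that $\kappa'_j=h_j\kappa_j/\alpha$ satisfies $\|\kappa'\|_1+1/(\alpha\rho)<1$. Fix $\omega$ as in \eqref{eq:omega} for $\kappa'$ and $\alpha\rho$, and put $\widehat\kappa=\omega\kappa'$.

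Cover $[-1,1]^d$ by $\lceil2/h\rceil^J$ boxes with side lengths at most $h_j$. In each box that meets $S$, choose a point $\sigma^*\in S$. The family
\[
A(\sigma^*)+\sum_jy_jh_jA_j,\qquad y\in[-1,1]^d,
\]
contains $A(\sigma)$ for all $\sigma$ in the box. As $A(\sigma^*)\succeq\alpha\overline A$, it satisfies (B) with $\kappa'$ and $\alpha\rho$ in place of $\kappa$ and $\rho$. For the same reason, $(A(\sigma^*),M)$ has at most $m$ eigenvalues in $(0,\alpha\rho\Lambda]$. Apply Theorem \ref{thm:upper} to each family, and let $V$ be the sum of the resulting spaces. The claim follows because Ritz values do not increase when the subspace is enlarged.
\end{proof}

\begin{remark}
The estimates hold at every point of $S$. They therefore bound the mean error for any probability distribution of $\sigma$. They also apply to non-linear parametrizations $A_0+\sum_jf_j(y)A_j$ with $(f_j(y))_j\in S$, without any regularity of the $f_j$.
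\end{remark}

\subsection{Lower bound}

In this subsection $K+1/\rho<1$, and $m,s\ge1$ are integers. We first turn a parametric linear system into an eigenvalue problem.

\begin{Lemma}\label{lem:red}
Let $B(\sigma)=I+\sum_j\sigma_jB_j$ with symmetric $B_j\in\R^{r\times r}$ and $\|B_j\|\le\kappa_j$. Let $\|f\|=1$ and $u(\sigma)=B(\sigma)^{-1}f$. For a probability measure $\pi$ on $[-1,1]^d$, let $\Sigma$ be the sum of all but the $s$ largest eigenvalues of $\int uu^Td\pi$. Then there is a problem satisfying (B), with $n=mr$ and $\dim\Eb=m$, such that
\[
\int\err(\sigma,V)\,d\pi(\sigma)\ge\tfrac14(1-K)^2\,\Sigma\qquad\text{whenever }\dim V\le ms.
\]
\end{Lemma}

\begin{proof}
For $0<\epsilon<1/(2\rho)$, put
\[
A(\sigma)=I_m\otimes B(\sigma),\qquad M=\frac2\Lambda\big(I_m\otimes ff^T+\epsilon I\big).
\]
Then (B) holds. The pencil $(A_0,M)$ has the $m$-fold eigenvalue $\Lambda/(2+2\epsilon)$, and its other eigenvalues equal $\Lambda/(2\epsilon)>\rho\Lambda$. Thus $\dim\Eb=m$, and $(1-K)\Lambda/4\le\lambda_k(\sigma)<\Lambda$ for $k\le m$.

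Put $u_i=e_i\otimes u(\sigma)$. In the $A(\sigma)$-inner product,
\[
Q:=\frac\Lambda2A(\sigma)^{-1}M=\sum_{i=1}^mu_i\langle u_i,\cdot\rangle_{A(\sigma)}+\epsilon A(\sigma)^{-1},
\]
and the last term lies between $0$ and $\epsilon(1-K)^{-1}I$. The $m$ largest eigenvalues of $Q$ are $\Lambda/(2\lambda_k)$, and their sum is at least $\sum_i\|u_i\|_{A(\sigma)}^2$. Let $P_V$ be the $A(\sigma)$-orthogonal projection onto $V$. The $m$ largest eigenvalues of $P_VQP_V$ are $\Lambda/(2\mu_k)$, and their sum is at most $\sum_i\|P_Vu_i\|^2_{A(\sigma)}+m\epsilon/(1-K)$. Subtracting and using $A(\sigma)\succeq(1-K)I$, we get
\[
\frac\Lambda2\sum_{k=1}^m\Big(\frac1{\lambda_k}-\frac1{\mu_k}\Big)\ge(1-K)\sum_{i=1}^m\dist(u_i,V)^2-\frac{m\epsilon}{1-K}.
\]
Since $(\mu_k-\lambda_k)/\lambda_k\ge\lambda_k(1/\lambda_k-1/\mu_k)\ge0$, it follows that
\[
\err(\sigma,V)\ge\frac{(1-K)^2}{2m}\sum_{i=1}^m\dist(u_i,V)^2-\frac\epsilon2 .
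\]
Now $\int\sum_iu_iu_i^Td\pi=I_m\otimes\int uu^Td\pi$. By Ky Fan's maximum principle, $\int\sum_i\dist(u_i,V)^2d\pi\ge m\Sigma$ whenever $\dim V\le ms$. If $\Sigma>0$, choose $\epsilon\le(1-K)^2\Sigma/2$. If $\Sigma=0$, there is nothing to prove.
\end{proof}

We next find points at which the generating function of the weights has a Gram matrix with many large eigenvalues.

\begin{Lemma}\label{lem:kernel}
Let $r=2s$. There are $y^1,\ldots,y^r\in[-1,1]^d$ such that the matrix
\[
G_{ik}=\Big(1-\sum_j\kappa_jy^i_jy^k_j\Big)^{-1}
\]
has eigenvalues $g_1\ge\dots\ge g_r\ge0$ with
\[
\sum_{i>s}g_i^2\ge s\Big(\frac{(1-K)\,\tau_r(\kappa/12)}{8e^2}\Big)^2 .
\]
\end{Lemma}

\begin{proof}
We first truncate the weights. The function $\epsilon\mapsto\sum_\nu\min\{w_\nu(\kappa/12)/\epsilon,1\}$ is continuous on $(0,\infty)$, with limits $\infty$ and $0$. Choose $\epsilon$ at which it equals $r$. Put
\[
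v_\nu=\min\{w_\nu(\kappa/12),\epsilon\},\qquad\tau=\sum_\nu v_\nu=r\epsilon .
\]
At most $r$ weights exceed $\epsilon$, so $\tau\ge\tau_r(\kappa/12)$.

Next we compare $G$ with a Chebyshev kernel. Let $\phi_0=1$ and $\phi_k(\cos x)=\sqrt2\cos kx$ for $k\ge1$. The absolute values of the monomial coefficients of $\phi_k$ sum to at most $(1+\sqrt2)^k\le6^{k/2}$. This holds for $k\le2$ and follows for larger $k$ from the three-term recurrence. The products $\phi_\nu(y)=\prod_j\phi_{\nu_j}(y_j)$ are orthonormal for the product Chebyshev measure. For any points $y^i$, define
\[
G'_{ik}=\sum_\nu v_\nu\phi_\nu(y^i)\phi_\nu(y^k).
\]
The series converges uniformly, as $\phi_\nu^2\le2^{|\nu|}$. For $c\in\R^r$, put $q_\xi=\sum_ic_i(y^i)^\xi$. By \eqref{eq:W1}, $c^TGc=\sum_\xi w_\xi(\kappa)q_\xi^2$. The coefficient bound gives $(\sum_ic_i\phi_\nu(y^i))^2\le6^{|\nu|}\sum_{\xi\le\nu}q_\xi^2$. With \eqref{eq:W3},
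\[
c^TG'c\le\sum_\nu w_\nu(\kappa/2)\sum_{\xi\le\nu}q_\xi^2\le\sum_\xi w_\xi(\kappa)q_\xi^2\sum_{\nu'}w_{\nu'}(\kappa)=\frac{c^TGc}{1-K}.
\]
Thus $G\succeq(1-K)G'\succeq0$.

Finally, we select the points by a volume argument. Draw them independently from the product Chebyshev measure. The Cauchy--Binet formula and orthonormality give
\[
\mathbb E\det G'=\sum_{\nu^1,\ldots,\nu^r\text{ distinct}}v_{\nu^1}\cdots v_{\nu^r}\ge\prod_{i=0}^{r-1}(\tau-i\epsilon)=r!\,\epsilon^r\ge(\tau/e)^r,
\]
where the sum is over ordered tuples. Let $\Delta=\operatorname{diag}(\tau+G'_{ii})$. By independence, $\mathbb E\det\Delta=(2\tau)^r$. Hence there are points with $\det G'\ge(2e)^{-r}\det\Delta$.

For these points, $G''=\Delta^{-1/2}G'\Delta^{-1/2}$ has determinant at least $(2e)^{-2s}$ and trace at most $2s$. The product of its $s$ largest eigenvalues is therefore at most $2^s$. So the geometric mean of the other $s$ is at least $1/(8e^2)$, and the same holds for their quadratic mean. Since $\Delta\succeq\tau I$, the min-max principle shows that each eigenvalue of $G'$ is at least $\tau$ times the corresponding eigenvalue of $G''$. Together with $G\succeq(1-K)G'$, this proves the claim.
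\end{proof}

\begin{Thm}\label{thm:lower}
Let $\kappa$ be positive with $K+1/\rho<1$, let $\Lambda>0$, and let $m,s\ge1$ be integers.
\begin{enumerate}
\item[(i)] There is a problem satisfying (B), with $\dim\Eb=m$, such that every $V$ with $\dim V\le ms$ satisfies
\[
\sup_{\sigma\in S}\err(\sigma,V)\ge10^{-5}(1-K)^4\,\frac{\tau_{2s}(\kappa/12)^2}{s}.
\]
\item[(ii)] Let $d\ge2s$, and let $\pi$ be the uniform product probability measure on $S$. There is a problem satisfying (B), with $\dim\Eb=m$, such that every $V$ with $\dim V\le ms$ satisfies
\[
\int_S\err(\sigma,V)\,d\pi(\sigma)\ge\frac{(1-K)^2}{12}\,s\min_{j\le2s}\kappa_j^2 .
\]
\end{enumerate}
\end{Thm}

\begin{proof}
For (i), take the points of Lemma \ref{lem:kernel}. Apply Lemma \ref{lem:red} with
\[
B_j=-\kappa_j\operatorname{diag}(y^1_j,\ldots,y^r_j),\qquad f=r^{-1/2}(1,\ldots,1)^T,
\]
and with $\pi$ uniform on $y^1,\ldots,y^r$. Then $u(y^k)=r^{-1/2}Ge_k$, so $\int uu^Td\pi=r^{-2}G^2$. Hence
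\[
\Sigma\ge\frac{(1-K)^2\tau_{2s}(\kappa/12)^2}{256e^4s},
\]
and (i) follows from $1024e^4<10^5$.

For (ii), let $e_0,\ldots,e_{2s}$ be the standard basis of $\R^{2s+1}$. Take $f=e_0$, $B_j=-\kappa_j(e_0e_j^T+e_je_0^T)$ for $j\le2s$, and $B_j=0$ otherwise. With $v=\sum_{j\le2s}\kappa_j\sigma_je_j$, we have $u=(e_0+v)/(1-\|v\|^2)$. By the symmetries $\sigma_j\mapsto-\sigma_j$, the matrix $\int uu^Td\pi$ is diagonal. All its diagonal entries are at least $\frac13\min_{j\le2s}\kappa_j^2$. So $\Sigma\ge\frac s3\min_{j\le2s}\kappa_j^2$, and Lemma \ref{lem:red} applies.
\end{proof}

\begin{remark}
In these examples, $\lambda_{m+1}(\sigma)/\lambda_m(\sigma)$ tends to infinity uniformly on $S$ as $\epsilon\to0$ in Lemma \ref{lem:red}. The lower bounds thus remain valid if one assumes an arbitrarily large spectral gap.
\end{remark}

\section{Explicit rates}\label{sec:rates}

For fixed $\kappa$ and $\rho$ with $K+1/\rho<1$, define the optimal worst-case error
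\[
\mathcal E(m,s)=\sup\ \inf_{\dim V\le ms}\ \sup_{\sigma\in S}\err(\sigma,V).
\]
The outer supremum is over all problems, of any size, that satisfy (B) and have $\dim\Eb=m$.

\begin{Cor}
The following estimates hold for all $m,s\ge1$, with positive constants independent of $m$ and $s$.
\begin{enumerate}
\item[(i)] Without any decay assumption, $\mathcal E(m,s)\le C(K,\rho)/s$. For $d=4s$ and $\kappa_j=K/d$, also $\mathcal E(m,s)\ge c(K)/s$.
\item[(ii)] If $\kappa\in\ell^p$ with $0<p<1$, then $\mathcal E(m,s)\le Cs^{1-2/p}$. If $d=\infty$ and $\kappa_j\asymp j^{-\theta}$ with $\theta>1$, then for every $\epsilon>0$
\[
cs^{1-2\theta}\le\mathcal E(m,s)\le C_\epsilon s^{1-2\theta+\epsilon}.
\]
This lower bound also holds for the mean error over $S$.
\item[(iii)] If $d=\infty$ and $\kappa_j\asymp e^{-\theta j}$ with $\theta>0$, then $ce^{-C\log^2s}\le\mathcal E(m,s)\le Ce^{-c\log^2s}$.
\item[(iv)] If $d<\infty$, then $ce^{-Cs^{1/d}}\le\mathcal E(m,s)\le Ce^{-cs^{1/d}}$.
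\end{enumerate}
The upper bounds also hold for problems satisfying only (A), with constants that depend in addition on $\kappa$, $\alpha$ and $\beta$.
\end{Cor}

\begin{proof}
Let $C$ be the constant of Theorem \ref{thm:upper} or \ref{thm:general}, and write $\widehat\kappa=\omega\kappa$ in the first case. For $s\ge C$, apply that theorem with $\lfloor s/C\rfloor$ in place of $s$. For $s<C$, take $V=\Eb$, whose error is at most $\beta/\alpha$ by Lemma \ref{lem:avg}. In view of Theorem \ref{thm:lower}, it remains to bound $\tau_s(\widehat\kappa)$ from above and $\tau_{2s}(\kappa/12)$ from below.

(i) We have $\tau_s(\widehat\kappa)\le(1-\|\widehat\kappa\|_1)^{-1}$. For $\kappa_j=K/(4s)$, the weights of degree one give $\tau_{2s}(\kappa/12)\ge K/24$.

(ii) By \cite[Theorem 7.2]{CDS}, the sequence $w=(w_\nu(\widehat\kappa))_\nu$ belongs to $\ell^p$ whenever $\widehat\kappa\in\ell^p$ and $\|\widehat\kappa\|_1<1$. All but its $s$ largest terms are at most $\|w\|_{p}s^{-1/p}$. Hence $\tau_s(\widehat\kappa)\le\|w\|_ps^{1-1/p}$. For $\kappa_j\asymp j^{-\theta}$, any $p\in(1/\theta,1)$ is admissible. The lower bound is Theorem \ref{thm:lower}(ii).

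(iii) Put $\mathcal I_k=\{\nu:\sum_jj\nu_j\le k\}$. Its elements are the partitions of $0,\ldots,k$, so $\log|\mathcal I_k|\asymp\sqrt k$ by the Hardy--Ramanujan formula. Choose $h>0$ so small that $R=\sum_je^{hj}\widehat\kappa_j<1$. Then
\[
\sum_{\nu\notin \mathcal I_k}w_\nu(\widehat\kappa)\le e^{-hk}\sum_\nu w_\nu\big((e^{hj}\widehat\kappa_j)_j\big)=\frac{e^{-hk}}{1-R}.
\]
The largest $k$ with $|\mathcal I_k|\le s$ gives the upper bound. On $\mathcal I_k$ we have $w_\nu(\kappa/12)\ge(\kappa/12)^\nu\ge e^{-Ck}$. The smallest $k$ with $|\mathcal I_k|>2s$ gives the lower bound.

(iv) For $k=\lfloor s^{1/d}\rfloor$, at most $s$ indices have $|\nu|<k$. So $\tau_s(\widehat\kappa)\le\|\widehat\kappa\|_1^k/(1-\|\widehat\kappa\|_1)$. For $k=\lceil(2s)^{1/d}\rceil$, more than $2s$ indices have all $\nu_j\le k$. So $\tau_{2s}(\kappa/12)\ge\prod_j(\kappa_j/12)^k$.
\end{proof}

Letting $\theta$ decrease to $1/p$ in (ii) shows that the order $2/p-1$ cannot be increased for the class $\ell^p$, $0<p\le1$. Rates of the form (iii) were obtained for general holomorphic maps in \cite[Theorems 1.3 and 1.4]{LZ}, and upper bounds of the form (iv) for isolated bands in \cite{Sr}. In these two cases, the new content is the uniformity in $m$ without a gap, together with lower bounds for affine eigenvalue problems.

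\section{Conclusion}

Under condition (B), the optimal worst-case Ritz error in dimension of order $ms$ is $\tau_s(\kappa)^2/s$, up to constant factors in the error, in the dimension and in $\kappa$. In this sense, eigenvalue crossings and the spectral variable of the correction operator carry no cost. The resulting rates also hold under the spectral equivalence condition (A).

Some questions are left open. The factors $\omega$ and $1/12$ differ, so the constants in the exponential rates and possible subalgebraic factors for $\kappa_j\asymp j^{-\theta}$ are not determined. The lower bounds use matrix pencils that depend on $s$, and a particular differential operator may allow faster convergence. Finally, we have optimized the dimension of the Ritz subspace but not the work needed to compute its basis.

\end{document}
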